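\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,framed,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\accept}{\textsf{accept}}
\newcommand{\reject}{\textsf{reject}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Distributed Quantum State Certification:\\ Short Proofs of Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

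\begin{abstract}
In distributed quantum state certification, each of $m$ nodes holds one copy of a $d$-dimensional state $\rho$ and sends $n_c$ bits and $n_q$ qubits to a referee, who must tell $\rho=\sigma$ from $\|\rho-\sigma\|_1\geq\eps$. Chen recently proved that, for $1\le n_c+n_q\le\log d$, the optimal number of nodes is $\Theta(d^2/(2^{n_q+n_c/2}\eps^2))$ with public coins and $\Omega(d^3/(2^{2n_q+n_c}\eps^2))$ with private coins. We give short, elementary proofs of these results. In the lower bounds, a dimension count and the Cauchy--Schwarz inequality replace the analysis of quantum divergences. In the upper bounds, every node forwards its first $n_q$ qubits untouched, which removes the need for Weingarten calculus and matrix concentration. The same argument gives an explicit protocol that matches the private-coin lower bound, closing the remaining gap of $\sqrt{\log d}$.
\end{abstract}

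\section{Introduction}
We study state certification, in which one has copies of an unknown quantum state and wants to know whether it meets a given specification.

\begin{definition}[Quantum State Certification]
Let $\eps\in(0,1]$ and let $\sigma$ be a known $d$-dimensional state. A test on copies of an unknown state $\rho$ \emph{$\eps$-certifies} $\sigma$ if its acceptance probability is at least $2/3$ when $\rho=\sigma$, and at most $1/3$ when $\|\rho-\sigma\|_1\geq\eps$.
\end{definition}

A tester who holds all the copies needs $\Theta(d/\eps^2)$ of them for the worst $\sigma$ \cite{OW15,BOW19}. Doosti, Sweke and Wadhwa \cite{DSW26} asked what changes when the copies are held elsewhere.

\begin{framed}\itshape
\noindent How many copies does certification take if only a few bits and qubits from each copy can reach the tester?
\end{framed}

\begin{definition}[Distributed Model, \cite{DSW26}]
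In the $(n_c,n_q,R)$ model, each of $m$ nodes receives one copy of $\rho$ and sends one message of $n_c$ bits and $n_q$ qubits to a referee. The referee knows $\sigma$ and may measure all messages jointly. There is no other communication and no shared entanglement. All parties share a random string if $R=\text{public}$, and have only their own independent coins if $R=\text{private}$. The \emph{sample complexity} is the least $m$ for which every $\sigma$ can be $\eps$-certified.
\end{definition}

Throughout, logarithms are in base $2$, and
\[
K\eqdef 2^{n_c},\qquad d_q\eqdef 2^{n_q},\qquad N\eqdef Kd_q^2=2^{n_c+2n_q}.
\]
Doosti, Sweke and Wadhwa treated $n_c=0$, with lower bounds only for nodes that map the maximally mixed state to a maximally mixed state. Chen lifted both restrictions.

\begin{theorem}[{\cite[Theorems 1.6--1.9]{Che26}}]\label{thm:chen}
For $d\geq 6$ and $\eps$ below an absolute constant, the sample complexity is $\Omega(d^2/(\sqrt N\eps^2))$ with public coins and $\Omega(d^3/(N\eps^2))$ with private coins. For $1\leq n_c+n_q\leq\log d$ and all $\eps\in(0,1]$, it is $O(d^2/(\sqrt N\eps^2))$ with public coins and, if $n_c=0$, it is $O(d^3\log d/(N\eps^2))$ with private coins.\footnote{The hypotheses on $d$ and $\eps$ are those of the detailed statements \cite[Theorems 4.1 and 5.1]{Che26}. The word ``private'' in \cite[Theorem 1.9]{Che26} is a misprint for ``public'', as its title and proof show.}
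\end{theorem}

The subsequent joint paper of Chen, Doosti, Sweke and Wadhwa \cite{CDSW26} uses the same methods. It also extends the private-coin upper bound to $n_c>0$ and lowers the factor $\log d$ to $\sqrt{\log d}$.

\subsection{Our Results}
Our main contribution is a simpler proof of all of Theorem~\ref{thm:chen}. It uses no result from \cite{DSW26,Che26,CDSW26} and no bound for centralized certification. The lower bounds hold for all $n_c,n_q\geq0$, already for $\sigma=I/d$.

\begin{theorem}[General Public-Coin Lower Bound]\label{thm:publb}
For $d\geq2$ and $0<\eps\leq1/100$, the sample complexity in the $(n_c,n_q,\text{public})$ model is at least $d^2/(1125\sqrt N\eps^2)$.
\end{theorem}

\begin{theorem}[General Private-Coin Lower Bound]\label{thm:privlb}
For $d\geq2$ and $0<\eps\leq1/100$, the sample complexity in the $(n_c,n_q,\text{private})$ model is at least $d^3/(1500N\eps^2)$.
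\end{theorem}

Both are attained up to constant factors. For private coins this improves on \cite{Che26,CDSW26}; see Table~\ref{tab:results}.

\begin{theorem}[General Private-Coin Upper Bound]\label{thm:privub}
For $1\leq n_c+n_q\leq\log d$ and $\eps\in(0,1]$, the sample complexity in the $(n_c,n_q,\text{private})$ model is $O(d^3/(N\eps^2))$. The protocol is explicit and uses no coins.
\end{theorem}

\begin{theorem}[General Public-Coin Upper Bound]\label{thm:pubub}
For $1\leq n_c+n_q\leq\log d$ and $\eps\in(0,1]$, the sample complexity in the $(n_c,n_q,\text{public})$ model is $O(d^2/(\sqrt N\eps^2))$.
\end{theorem}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
 & Public-coin & Private-coin, lower & Private-coin, upper\\ \hline
\cite{Che26} & $\Theta\big(\frac{d^2}{\sqrt N\eps^2}\big)$ & $\Omega\big(\frac{d^3}{N\eps^2}\big)$ & $O\big(\frac{d^3\log d}{N\eps^2}\big)$ if $n_c=0$\\ \hline
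\cite{CDSW26} & same & same & $O\big(\frac{d^3\sqrt{\log d}}{N\eps^2}\big)$\\ \hline
This paper & same & same & $O\big(\frac{d^3}{N\eps^2}\big)$\\ \hline
\end{tabular}
\caption{Sample complexity for $1\le n_c+n_q\le\log d$ and small $\eps$, where $N=2^{n_c+2n_q}$.}
\label{tab:results}
\end{table}

\subsection{Our Techniques}
\subsubsection{Lower Bound Techniques}
The earlier proofs bound a quantum $\chi^2$-divergence between the states that the referee receives. This requires inverting the state that a node sends on input $I/d$, which may be arbitrary. Chen deals with that inverse through a symmetrized divergence, an Ingster--Suslina lemma for it, a lemma on supports, and norm bounds for a rescaled instrument derived from the Kadison--Schwarz inequality.

We pull the referee's measurement back to the inputs, where the reference state is maximally mixed whatever the nodes do. The observables on one message form a real vector space of dimension $N$. Hence the whole protocol is a single operator $0\preceq M\preceq I$ lying in a tensor product of subspaces of dimension at most $N$. We project the input onto that tensor product and apply Cauchy--Schwarz. No state has to be inverted, and none of the four tools above is needed.

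\subsubsection{Upper Bound Techniques}
The earlier protocols rotate the whole input by a unitary before compressing it. With public coins the unitary is Haar-random, and the analysis needs a fourth-order Weingarten expansion. With private coins, a good list of unitaries is shown to exist by Schur's lemma and a matrix Chernoff bound, which costs the logarithmic factor.

It turns out that the transmitted qubits need not be rotated at all. Our nodes forward a fixed register and measure the rest. After expanding $\rho-\sigma$ in a matrix basis of the forwarded register, we only have to control scalars of the form $\langle u|X|u\rangle$. With private coins, $u$ runs through mutually unbiased bases and Parseval's identity suffices. With public coins, we hash the outcome of a random basis measurement, and need only the moments of a single random unit vector. The referee runs the same test in both cases.

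\subsection{Related Work}
Several ingredients are borrowed, although we prove what we use. The hard instances and their analysis are due to Liu and Acharya \cite{LA24a}, who also settled the case $n_q=0$ \cite{LA24b}. Placing the perturbation in the least informative directions goes back to Acharya, Canonne and Tyagi \cite{ACT20a}. Expanding a second moment over two independent perturbations is the method of Ingster and Suslina \cite{IS03}; see \cite{OW25} for its quantum form. These ideas also appear in \cite{DSW26,Che26,CDSW26}. Our projection step is analogous to the low-degree method \cite{KWB19}, which projects a likelihood ratio onto a linear space of permitted tests.

The referee's observable is Chen's classical-quantum version \cite[Theorem 7.1]{Che26} of the estimator of B\u{a}descu, O'Donnell and Wright \cite{BOW19}, except that it may ignore some classical labels. We bound its variance by Hoeffding's decomposition \cite{Hoe48}. Forwarding some qubits and measuring the others was used for inner product estimation by Gong, Haferkamp, Ye and Zhang \cite{GHYZ24}. Mutually unbiased bases \cite{Iva81,WF89} were applied to certification by Yu \cite{Yu19} and in \cite{LA24b}, and random bases by Bubeck, Chen and Li \cite{BCL20}. Our two ways of shortening a classical outcome, by blocks and by a random partition, come from distributed distribution testing \cite{ACT20b}.

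\section{Preliminaries}
We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms. For Hermitian $X$, let
\[
\nu(X)\eqdef\tr[X^2]+(\tr X)^2 .
\]
We use the following textbook facts.

\begin{fact}[Random Signs, {\cite[Section 2.2]{Ver18}}]\label{fact:signs}
Let $z$ be uniform on $\{-1,1\}^\ell$, let $g$ be a standard Gaussian vector, and let $w\in\mathbb R^\ell$. Then $\E e^{z\cdot w}\leq e^{\|w\|^2/2}=\E e^{g\cdot w}$, and $\Pr[|z\cdot w|>s]\leq2e^{-s^2/(2\|w\|^2)}$ for $s>0$.
\end{fact}

\begin{fact}[Nets, {\cite[Sections 4.2 and 4.4]{Ver18}}]\label{fact:net}
There is a set of at most $9^{2d}$ unit vectors $u\in\mathbb C^d$ (a $1/4$-net) such that $\|Y\|_\infty\leq2\max_u|\langle u|Y|u\rangle|$ for all Hermitian $Y$.
\end{fact}

\begin{fact}[Random Unit Vectors, see \cite{Mel24}]\label{fact:sphere}
If $u$ is a uniformly random unit vector in $\mathbb C^b$ and $X$ is Hermitian, then
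\[
\E\langle u|X|u\rangle^k=\frac{1}{b(b+1)\cdots(b+k-1)}\sum_{\pi\in S_k}\ \prod_{\text{cycles }\gamma\text{ of }\pi}\tr[X^{|\gamma|}].
\]
\end{fact}

Since $|\tr[X^j]|\leq\nu(X)^{j/2}$ for all $j\geq1$, Fact~\ref{fact:sphere} gives
\begin{equation}\label{eq:moments}
\E\langle u|X|u\rangle^2=\frac{\nu(X)}{b(b+1)},\qquad
\E\langle u|X|u\rangle^4\leq24\left(\E\langle u|X|u\rangle^2\right)^2 .
\end{equation}

\subsection{Quantum Instruments and Their Adjoints}\label{sec:instruments}
Let $\mathcal A$ be the real vector space of matrices $\sum_{c=1}^K A_c\otimes\proj c$, where the $A_c$ are Hermitian $d_q\times d_q$ matrices. It has dimension $N$. Node $i$ applies a \emph{quantum instrument} $\mathcal I_i$, that is, a completely positive trace-preserving map that sends states on $\mathbb C^d$ into $\mathcal A$. Its adjoint, defined by $\tr[\mathcal I_i^*(A)\rho]=\tr[A\,\mathcal I_i(\rho)]$, is completely positive and maps $I$ to $I$.

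The referee accepts with probability
\[
p(\rho)=\tr\Big[E\bigotimes_{i=1}^m\mathcal I_i(\rho)\Big]
\]
for some $0\preceq E\preceq I$. Deleting the blocks of $E$ that are off-diagonal in the classical labels preserves both $p$ and $0\preceq E\preceq I$, so we may assume $E\in\mathcal A^{\otimes m}$.

We call $(\mathcal I_1,\dots,\mathcal I_m,E)$ a \emph{fixed protocol}. A private-coin protocol is a fixed protocol, since each party's coins can be averaged into its instrument or into $E$. A public-coin protocol is a mixture of fixed protocols.

\section{Lower Bound Approach}\label{sec:approach}
On Hermitian $d\times d$ matrices we use the normalized inner product $\langle X,Y\rangle\eqdef\tr[XY]/d$. On $m$ copies we use its tensor power, $\tr[XY]/d^m$.

We begin with the hard instances of \cite{LA24a}. Let $d\geq 2$, $0<\eps\leq1/100$ and $\ell\eqdef\lfloor d^2/2\rfloor$, so that $4d^2/9\leq\ell\leq d^2-1$.

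\begin{definition}\label{def:hard}
Let $V=(V_1,\dots,V_\ell)$ be traceless Hermitian matrices, orthonormal for $\langle\cdot,\cdot\rangle$. For $z\in\{-1,1\}^\ell$, set
\[
Y_z\eqdef\frac1{\sqrt\ell}\sum_{j=1}^\ell z_jV_j,\qquad \rho_z\eqdef\frac{I+10\eps Y_z}{d},
\]
and let $\mathcal G\eqdef\{z:\|Y_z\|_\infty\leq10\}$.
\end{definition}

\begin{lemma}\label{lem:hard}
At least half of all $z$ lie in $\mathcal G$. For $z\in\mathcal G$, the matrix $\rho_z$ is a state and $\|\rho_z-I/d\|_1\geq\eps$.
\end{lemma}
\begin{proof}
For a unit vector $u$, Bessel's inequality gives $\sum_j\langle u|V_j|u\rangle^2=\sum_j\big\langle V_j,\,d\proj u\big\rangle^2\leq d$. By Fact~\ref{fact:signs}, $\Pr_z[|\langle u|Y_z|u\rangle|>5]\leq2e^{-25\ell/(2d)}\leq2e^{-50d/9}$. A union bound over the net of Fact~\ref{fact:net} gives $\Pr[z\notin\mathcal G]\leq2(81e^{-50/9})^d\leq2\cdot3^{-d}<1/2$.

If $z\in\mathcal G$, then $\|10\eps Y_z\|_\infty\leq1$, so $\rho_z$ is a state. Moreover $d=\tr[Y_z^2]\leq10\|Y_z\|_1$, so $\|\rho_z-I/d\|_1=10\eps\|Y_z\|_1/d\geq\eps$.
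\end{proof}

Now consider a fixed protocol. Let $\Pi_i$ be the orthogonal projector, acting on Hermitian $d\times d$ matrices, onto the subspace $W_i\eqdef\mathcal I_i^*(\mathcal A)$. This subspace contains $I$ and has dimension at most $N$. Put
\[
T\eqdef\Pi_1+\dots+\Pi_m .
\]
The next lemma is the step that replaces the quantum divergence.

\begin{lemma}[Projection Lemma]\label{lem:projection}
Let $X,X'$ be i.i.d.\ random traceless Hermitian matrices of operator norm at most $1$. Then
\[
\left(\E\,p\Big(\frac{I+X}d\Big)-p\Big(\frac Id\Big)\right)^2\leq\E\,e^{\langle X,TX'\rangle}-1 .
\]
\end{lemma}
\begin{proof}
Let $M\eqdef(\mathcal I_1^*\otimes\dots\otimes\mathcal I_m^*)(E)$. Then $0\preceq M\preceq I$, so $\langle M,M\rangle\leq1$. Also $M\in W_1\otimes\dots\otimes W_m$, so $M$ is fixed by the orthogonal projector $\Pi_1\otimes\dots\otimes\Pi_m$. As $\Pi_iI=I$,
\[
p\Big(\frac{I+X}d\Big)=\big\langle M,(I+X)^{\otimes m}\big\rangle=\Big\langle M,\bigotimes_{i=1}^m(I+\Pi_iX)\Big\rangle .
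\]
The difference in the statement is therefore $\langle M,J-I\rangle$, where $J\eqdef\E\bigotimes_i(I+\Pi_iX)$. Since $\langle I,\Pi_iX\rangle=\langle I,X\rangle=0$, we have $\langle I,J\rangle=1$, and Cauchy--Schwarz gives
\[
\langle M,J-I\rangle^2\leq\langle J,J\rangle-1=\E\prod_{i=1}^m\big(1+\langle X,\Pi_iX'\rangle\big)-1 .
\]
Each factor is nonnegative, because $|\langle X,\Pi_iX'\rangle|\leq1$. We conclude by applying $1+x\leq e^x$ to each factor.
\end{proof}

\section{General Public-Coin Lower Bound}
Both lower bounds follow from one estimate. We state it, deduce Theorem~\ref{thm:publb}, and then prove it. Let $T_V$ be the real symmetric $\ell\times\ell$ matrix with entries $\langle V_j,TV_k\rangle$.

\begin{lemma}\label{lem:T}
If a fixed protocol satisfies $\|T_V\|_2\leq\ell/(500\eps^2)$, then for $z$ uniform on $\mathcal G$,
\[
|\E\,p(\rho_z)-p(I/d)|\leq1/\sqrt{12}<1/3 .
\]
\end{lemma}

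\begin{proof}[Proof of Theorem~\ref{thm:publb}]
Fix any $V$. By Lemma~\ref{lem:hard}, a protocol that $\eps$-certifies $I/d$ has $p(I/d)-\E_{z\in\mathcal G}\,p(\rho_z)\geq1/3$ on average over the shared string, and hence for some value of that string. Apply Lemma~\ref{lem:T} to the resulting fixed protocol. Each $\Pi_i$ is an orthogonal projector of rank at most $N$, so
\[
\frac{d^2}{1125\eps^2}\leq\frac{\ell}{500\eps^2}<\|T_V\|_2\leq\sum_{i=1}^m\|\Pi_i\|_2\leq m\sqrt N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
Let $A\eqdef(100\eps^2/\ell)T_V$. Its eigenvalues $\lambda_j$ satisfy $\sum_j\lambda_j^2\leq1/25$. For independent uniform $z,z'\in\{-1,1\}^\ell$, set
\[
Z\eqdef z^\top Az'=\langle10\eps Y_z,\,T(10\eps Y_{z'})\rangle .
\]
By Fact~\ref{fact:signs} we may replace $z$ and then $z'$ by independent standard Gaussian vectors $g,g'$:
\[
\E e^Z\leq\E e^{g^\top Ag'}=\E e^{\|Ag'\|^2/2}=\prod_j(1-\lambda_j^2)^{-1/2}\leq\Big(1-\frac1{25}\Big)^{-1/2}\leq1+\frac1{48}.
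\]
Because $\mathcal G=-\mathcal G$, the law of $Z$ is symmetric both before and after conditioning on $z,z'\in\mathcal G$. That event has probability at least $1/4$, and $\cosh Z-1\geq0$. Hence
\[
\E[e^Z-1\mid z,z'\in\mathcal G]=\E[\cosh Z-1\mid z,z'\in\mathcal G]\leq4\,\E[\cosh Z-1]=4\,\E[e^Z-1]\leq\frac1{12}.
\]
Now use Lemma~\ref{lem:projection} with $X=10\eps Y_z$ and $z$ uniform on $\mathcal G$.
\end{proof}

\section{General Private-Coin Lower Bound}
A private-coin protocol has a single operator $T$, so we may choose $V$ to suit it.

\begin{proof}[Proof of Theorem~\ref{thm:privlb}]
The operator $T$ is positive semidefinite and has trace at most $mN$. Since $TI=mI$, it preserves the space of traceless Hermitian matrices. Let $\mu_1\leq\dots\leq\mu_{d^2-1}$ be its eigenvalues on that space, and take $V_1,\dots,V_\ell$ to be orthonormal eigenvectors for $\mu_1,\dots,\mu_\ell$. At least $d^2-\ell\geq d^2/2$ of the eigenvalues are $\mu_\ell$ or larger, so $\mu_\ell\leq2mN/d^2$. If the protocol $\eps$-certifies $I/d$, then Lemmas~\ref{lem:hard} and~\ref{lem:T} force
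\[
\frac{\ell}{500\eps^2}<\|T_V\|_2\leq\sqrt\ell\cdot\frac{2mN}{d^2}.
\]
As $\sqrt\ell\geq2d/3$, this gives $m>d^3/(1500N\eps^2)$.
\end{proof}

\section{General Private-Coin Upper Bound}\label{sec:privub}
We first set up a test that serves for both upper bounds. We may assume $n_c\geq1$. Otherwise we let one qubit carry a classical bit, which preserves $n_c+n_q$ and only halves $N$. Thus $2\leq K\leq d/d_q$. By Bertrand's postulate there is an odd prime $b$ with
\[
K\leq d/d_q<b\leq2d/d_q .
\]
Embed $\mathbb C^d$ isometrically in $Q\otimes B$, where $Q=\mathbb C^{d_q}$ and $B=\mathbb C^b$. Let $\Delta\eqdef\rho-\sigma$. It has rank at most $d$, so
\begin{equation}\label{eq:far}
\|\Delta\|_1\geq\eps\quad\Longrightarrow\quad\|\Delta\|_2^2\geq\eps^2/d .
\end{equation}

For an operator $X$ on $Q\otimes B$ and a projector $P$ on $B$, write $X[P]\eqdef\tr_B[(I\otimes P)X]$. Suppose a node performs a projective measurement $P_1,\dots,P_K$ on $B$ and sends the outcome together with $Q$. Its message is then in the state
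\[
\omega=\sum_{c=1}^K\rho[P_c]\otimes\proj c .
\]

\begin{definition}[Marked Measurement]
A \emph{marked measurement} is a projective measurement $P_1,\dots,P_K$ on $B$, with zero projectors allowed, together with a set $C\subseteq[K]$ of marked outcomes. Its \emph{signal} and \emph{collision probability} are
\[
\Gamma\eqdef\sum_{c\in C}\|\Delta[P_c]\|_2^2,\qquad\chi\eqdef\sum_{c\in C}(\tr\rho[P_c])^2 .
\]
For a list of marked measurements, $\Gamma_{\rm tot}$ and $\chi_{\rm tot}$ denote the sums of these quantities over the list.
\end{definition}

Given a marked measurement, define observables on one message and on two messages by
\[
S\eqdef\sum_{c\in C}\sigma[P_c]\otimes\proj c,\qquad F\eqdef\mathrm{SWAP}\otimes\sum_{c\in C}\proj{c,c},
\]
where $\mathrm{SWAP}$ exchanges the two copies of $Q$. On $t\geq2$ messages the referee will measure
\begin{equation}\label{eq:estimator}
\hat\Gamma\eqdef\binom t2^{-1}\sum_{i<j}F_{ij}-\frac2t\sum_{i}S_i+\tr[S^2].
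\end{equation}
Here subscripts name the messages acted on, and scalars stand for multiples of the identity.

\begin{algorithm}[H]
\caption{Certification from $L$ marked measurements and parameters $\alpha\geq\beta>0$}\label{alg:test}
\begin{algorithmic}[1]
\State Assign $t\eqdef\lceil200\alpha/\beta\rceil$ nodes to each marked measurement, so that $m=Lt$.
\State Each node performs its measurement on $B$ and sends the outcome and the register $Q$.
\State The referee measures the observable \eqref{eq:estimator} on each group of $t$ messages.
\State \Return \reject{} if the $L$ results sum to more than $\beta/2$, and \accept{} otherwise.
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:privub} follows from two lemmas, which we prove afterwards.

\begin{lemma}\label{lem:test}
Suppose $\chi_{\rm tot}\leq\alpha^2$. With probability at least $9/10$, Algorithm~\ref{alg:test} accepts if $\Gamma_{\rm tot}=0$ and rejects if $\Gamma_{\rm tot}\geq\beta$.
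\end{lemma}

\begin{lemma}\label{lem:list}
There is an explicit list of $L\leq6b^2/K$ marked measurements such that $\Gamma_{\rm tot}\geq\|\Delta\|_2^2$ and $\chi_{\rm tot}\leq2$ for all states $\rho,\sigma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:privub}]
Run Algorithm~\ref{alg:test} on this list with $\alpha=\sqrt2$ and $\beta=\eps^2/d$. If $\rho=\sigma$ then $\Gamma_{\rm tot}=0$, and if $\|\Delta\|_1\geq\eps$ then $\Gamma_{\rm tot}\geq\beta$ by \eqref{eq:far}. So the test is correct by Lemma~\ref{lem:test}, and
\[
m=Lt=O\Big(\frac{b^2}K\cdot\frac d{\eps^2}\Big)=O\Big(\frac{d^3}{Kd_q^2\eps^2}\Big).\qedhere
\]
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:test}}
\begin{proof}
Consider one group of messages, with expectations taken in the state $\omega^{\otimes t}$. Let $R\eqdef\sum_{c\in C}\rho[P_c]\otimes\proj c$ and $D\eqdef R-S$, so that $\Gamma=\tr[D^2]$. Write $\E_jO\eqdef\tr_j[\omega_jO]$ for the average of an observable $O$ over message $j$. Then
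\[
\E_jF_{ij}=R_i,\qquad \E_iR_i=\tr[R^2],\qquad \E_iD_i=\tr[RD].
\]
Define $G_{ij}\eqdef F_{ij}-R_i-R_j+\tr[R^2]$ and $H_i\eqdef D_i-\tr[RD]$. Substituting into \eqref{eq:estimator} gives
\begin{equation}\label{eq:hoeffding}
\hat\Gamma-\Gamma=\binom t2^{-1}\sum_{i<j}G_{ij}+\frac2t\sum_iH_i .
\end{equation}
Each $G_{ij}$ and each $H_i$ vanishes when averaged over any one of its indices. In particular $\E\hat\Gamma=\Gamma$. For two distinct terms of \eqref{eq:hoeffding}, some index occurs in exactly one of them, and averaging over that index first shows that their product has mean zero.

The same reasoning applies to $F_{12}=G_{12}+(R_1-\tr[R^2])+(R_2-\tr[R^2])+\tr[R^2]$, and gives $\E G_{12}^2\leq\E F_{12}^2=\chi$. Also $\E H_1^2\leq\E D_1^2=\tr[RD^2]\leq\sqrt\chi\,\Gamma$, because $\|R\|_\infty\leq\max_{c\in C}\tr\rho[P_c]\leq\sqrt\chi$. Therefore
\[
\Var\hat\Gamma=\binom t2^{-1}\E G_{12}^2+\frac4t\,\E H_1^2\leq\frac{4\chi}{t^2}+\frac{4\sqrt\chi\,\Gamma}t .
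\]

The $L$ groups are independent. So the sum of their results has mean $\Gamma_{\rm tot}$ and variance at most $4\alpha^2/t^2+4\alpha\Gamma_{\rm tot}/t$. In either case of the lemma, an error requires a deviation from the mean of at least $\frac12\max\{\beta,\Gamma_{\rm tot}\}$. By Chebyshev's inequality this has probability at most $16\alpha^2/(t\beta)^2+16\alpha/(t\beta)<1/10$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:list}}
Write $\Delta=\sum_aE_a\otimes\Delta_a$, where the $E_a$ form a basis of the Hermitian matrices on $Q$ with $\tr[E_aE_{a'}]=\delta_{aa'}$. The $\Delta_a$ are Hermitian and $\sum_a\|\Delta_a\|_2^2=\|\Delta\|_2^2$. Let $\rho_B\eqdef\tr_Q\rho$, and abbreviate $X[\proj u]$ to $X[u]$. For every unit vector $u\in B$,
\begin{equation}\label{eq:scalar}
\|\Delta[u]\|_2^2=\sum_a\langle u|\Delta_a|u\rangle^2,\qquad\tr\rho[u]=\langle u|\rho_B|u\rangle .
\end{equation}

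\begin{proof}[Proof of Lemma~\ref{lem:list}]
Let $\zeta\eqdef e^{2\pi\mathrm i/b}$. We use the $b+1$ mutually unbiased bases of \cite{Iva81,WF89}. These are the standard basis and, for each $s\in\mathbb F_b$, the orthonormal basis
\[
u_{s,y}\eqdef\frac1{\sqrt b}\sum_{j\in\mathbb F_b}\zeta^{sj^2+yj}|j\rangle,\qquad y\in\mathbb F_b .
\]
For Hermitian $X$ we have $\langle u_{s,y}|X|u_{s,y}\rangle=\frac1b\sum_{j,k}X_{jk}\,\zeta^{s(k^2-j^2)+y(k-j)}$. The frequency $(k^2-j^2,k-j)$ is zero when $j=k$. When $j\neq k$ it is nonzero and determines $k-j$ and $k+j$, hence $(j,k)$. Parseval's identity on $\mathbb F_b^2$ thus gives
\[
\sum_{s,y}\langle u_{s,y}|X|u_{s,y}\rangle^2=(\tr X)^2+\sum_{j\neq k}|X_{jk}|^2 .
\]
The standard basis contributes $\sum_jX_{jj}^2$. So $\sum_u\langle u|X|u\rangle^2=\nu(X)$, where $u$ runs over all $b+1$ bases.

Cut each basis into $\lceil b/(K-1)\rceil\leq3b/K$ blocks of at most $K-1$ vectors. A block defines a marked measurement, with one marked outcome $\proj u$ for each of its vectors and one unmarked outcome for their orthogonal complement. This gives $L\leq(b+1)\cdot3b/K\leq6b^2/K$ measurements, and each basis vector is marked exactly once. By \eqref{eq:scalar},
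\[
\Gamma_{\rm tot}=\sum_a\nu(\Delta_a)\geq\|\Delta\|_2^2,\qquad\chi_{\rm tot}=\nu(\rho_B)\leq2.\qedhere
\]
\end{proof}

\section{General Public-Coin Upper Bound}
We keep the setting and the test of Section~\ref{sec:privub}. With public coins, a list of constant length suffices.

\begin{definition}[Hashed Measurement]
Draw a Haar-random orthonormal basis $u_1,\dots,u_b$ of $B$ and, independently, a uniformly random function $h\colon[b]\to[K]$. The \emph{hashed measurement} has projectors $P_c\eqdef\sum_{j:h(j)=c}\proj{u_j}$, and all its outcomes are marked.
\end{definition}

\begin{lemma}\label{lem:hash}
For any fixed states $\rho,\sigma$, a hashed measurement satisfies
\[
\E\chi\leq\frac3K,\qquad\E\Gamma\geq\frac{\|\Delta\|_2^2}{2(b+1)},\qquad\Var\Gamma\leq144\,(\E\Gamma)^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pubub}]
Use the public coins to draw $L=6000$ independent hashed measurements, and run Algorithm~\ref{alg:test} with
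\[
\alpha=\sqrt{\frac{30L}K},\qquad\beta=\frac{L\eps^2}{4(b+1)d}.
\]
Here $\alpha\geq\beta$, since $(b+1)d\geq4\sqrt K$. By Markov's inequality, $\chi_{\rm tot}>\alpha^2$ with probability at most $1/10$. If $\rho=\sigma$, then $\Gamma_{\rm tot}=0$. If $\|\Delta\|_1\geq\eps$, then $\E\Gamma_{\rm tot}\geq2\beta$ by \eqref{eq:far}, and Chebyshev's inequality gives $\Pr[\Gamma_{\rm tot}<\beta]\leq4\cdot144/L<1/10$. With Lemma~\ref{lem:test}, the total probability of error is at most $3/10$. The number of nodes is
\[
m=Lt=O\Big(\frac{bd}{\sqrt K\eps^2}\Big)=O\Big(\frac{d^2}{d_q\sqrt K\eps^2}\Big).\qedhere
\]
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:hash}}
\begin{proof}
Put $r_j\eqdef\tr\rho[u_j]$, $x_j\eqdef\Delta[u_j]$ and $\Sigma\eqdef\sum_j\|x_j\|_2^2$. For $j<k$, let $\eta_{jk}$ be the indicator of $h(j)=h(k)$. These indicators have mean $1/K$ and are pairwise independent. Expanding the squares,
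\[
\chi=\sum_jr_j^2+2\sum_{j<k}\eta_{jk}\,r_jr_k,\qquad\Gamma=\Sigma+2\sum_{j<k}\eta_{jk}\tr[x_jx_k].
\]

We first average over $h$. Since $\sum_jr_j=1$ and $\sum_jx_j=\tr_B\Delta$,
\[
\E_h\chi\leq\sum_jr_j^2+\frac1K,\qquad\E_h\Gamma=\Big(1-\frac1K\Big)\Sigma+\frac1K\|\tr_B\Delta\|_2^2\geq\frac\Sigma2 .
\]
Since $\Var\eta_{jk}\leq1/4$, we also have $\Var_h\Gamma\leq\sum_{j<k}\|x_j\|_2^2\|x_k\|_2^2\leq\Sigma^2/2$.

We now average over the basis. Each $u_j$ is a uniformly random unit vector, so \eqref{eq:moments} and \eqref{eq:scalar} give
\[
\E\sum_jr_j^2=\frac{\nu(\rho_B)}{b+1}\leq\frac2K,\qquad\E\Sigma=\frac{\sum_a\nu(\Delta_a)}{b+1}\geq\frac{\|\Delta\|_2^2}{b+1}.
\]
This proves the first two claims.

For the third, $\Sigma$ is the sum of the variables $\xi_{j,a}\eqdef\langle u_j|\Delta_a|u_j\rangle^2$, and $\E\xi_{j,a}^2\leq24(\E\xi_{j,a})^2$ by \eqref{eq:moments}. The triangle inequality in $L^2$, which needs no independence, gives $\E\Sigma^2\leq24(\E\Sigma)^2$. As $\tr_B\Delta$ is not random,
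\[
\Var\Gamma=\E[\Var_h\Gamma]+\Var[\E_h\Gamma]\leq\tfrac12\E\Sigma^2+\Var\Sigma\leq36(\E\Sigma)^2\leq144(\E\Gamma)^2.\qedhere
\]
\end{proof}

\section{Conclusion}
For $1\leq n_c+n_q\leq\log d$ and $\eps\leq1/100$, distributed certification takes $\Theta(d^2/(\sqrt N\eps^2))$ nodes with public coins and $\Theta(d^3/(N\eps^2))$ with private coins. In both cases the communication matters only through $N$, the dimension of the space of observables on one message. We mention two questions that our arguments do not address.

\paragraph{Interaction and Entanglement.} Lemma~\ref{lem:projection} uses that the protocol lies in a tensor product of small subspaces. This can fail if the nodes share entanglement or adapt to earlier messages. Is there a substitute in those models?

\paragraph{Several Copies per Node.} If a node holds several copies, its input is no longer affine in the perturbation, and the exponent in Lemma~\ref{lem:projection} is no longer bilinear in the signs. It would be interesting to know whether projection still gives sharp bounds there.

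\end{document}
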